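\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Steady or Intermittent Restrictions? A Sharp Spectral Criterion for Eradicating Singularly Perturbed SIS Epidemics on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the eradication of a stochastic SIS epidemic in which $n$ slow mobile nodes meet $O(n)$ residents, who infect one another on a timescale $\eps$ over an undirected network. The network is arbitrary, subject to bounded total rates and exponential decay of infection in isolation. A controller restricts the contacts of the mobile nodes but must allow a given quota in each unit of time. For large $n$ and small $\eps$, with no relation between the two, and away from criticality, we determine whether the best feedback policy ends the epidemic in logarithmic time or leaves it alive for an exponential time. In the first case we also identify the optimal decay rate. Let $A$ and $D$ be the matrices of infection and curing rates of the residents. We prove that constant restrictions attain the optimal rate, for every coupling to the mobile nodes, if and only if $D-A$ is positive semidefinite. The mean-field threshold, ordinarily only a bound, is thus an exact boundary for the stochastic process. The reason is that the same condition characterizes incremental passivity of the exact SIS process. For identical finite communities beyond this boundary, there are parameters for which constant restrictions leave an exponentially long epidemic, while periodic restrictions with the same average end it in time $O(\log n)$. For regular communities just beyond the boundary, under a common uniform control, a square wave with an explicit period is optimal to leading order.
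\end{abstract}

\section{Introduction}

Restricting contacts is one of the main tools for removing an infection from a network. Contacts can seldom be stopped altogether, so the controller has to decide how to distribute the permitted ones over time. It can hold them at a steady reduced level, or alternate between opening and closing, perhaps in response to the observed infections. This paper asks when timing helps in the susceptible-infected-susceptible (SIS) model.

Our starting point is the model of Akhil, Altman and Sundaresan \cite{AAS}, in which a slow mobile community links several fast, otherwise isolated communities. Infection would die out within each community, but the mobile nodes can sustain it. They replace the population by a fluid and the fast communities by their equilibria. For a problem of spreading information, they show that a bang-bang control is nearly optimal among controls with boundedly many jumps, when the timescale ratio $\eps$ is of order $1/\log n$. They remark that the analysis adapts to disease control. For eradication, the answer turns out to be of a different kind. We keep their architecture, with the following changes.
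\begin{itemize}
\item The members of the fast communities, whom we call \emph{residents}, form a general undirected weighted network. Examples are large complete graphs, small households and subcritical lattices. No mean-field approximation is made on this network.
\item The controller sees every node and may switch as often as it likes. It must allow an average contact level $\rho$ in each unit of time.
\item We follow the stochastic system until extinction, and impose no relation between $n$ and $\eps$.
\end{itemize}

Two questions guide the analysis.
\begin{itemize}
\item Which quotas permit eradication, and how quickly can it be achieved?
\item On which networks can a time-varying policy succeed where the steady one fails?
\end{itemize}

Write $A$ for the residents' matrix of infection rates, $D$ for their diagonal matrix of curing rates, and $A\preceq D$ if $D-A$ is positive semidefinite. Assuming bounded rates and exponential decay of infection among isolated residents, we proceed in four steps.
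\begin{enumerate}
\item For large $n$ and small $\eps$, and away from criticality, we reduce the optimization over all policies to a deterministic quadratic problem. Its kernel is built from the exact probabilities that one resident's infection is present at another resident a given time later (Theorem \ref{thm:ext}).
\item We show that these probabilities form a positive semidefinite kernel in space and time if and only if $A\preceq D$. The same condition characterizes a nonlinear passivity inequality, valid at every prevalence (Theorem \ref{thm:pass}).
\item We deduce that steady restrictions solve the reduced problem for every coupling to the mobile nodes exactly when $A\preceq D$ (Theorem \ref{thm:iff}). When the condition fails in identical finite communities, timing can turn an exponential extinction time into a logarithmic one (Corollary \ref{cor}).
\item For regular communities just above the threshold, under a common uniform control, we find the optimal gain to leading order and a square wave that attains it (Theorem \ref{thm:square}).
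\end{enumerate}

There are two technical difficulties. First, the exact epidemic has exponentially many states and is not reversible in general. Comparison with the mean-field equations bounds the kernel entry by entry, which says nothing about its definiteness. We use the entire moment hierarchy instead. The terms that couple moments of different orders form a skew-symmetric operator, and so cancel in an energy identity. Second, the Gronwall bound of \cite{AAS} grows like $e^{C/\eps}$. We replace it by an exploration of disjoint local outbreaks, which gives exponential estimates uniformly in $\eps$, the policy and the network.

The phenomenon itself has a simple explanation. A finite community can be above its mean-field threshold and still clear every outbreak. An imported infection then grows on average before it fades, and the controller can close while it is at its peak. The fluid equations show no such benefit on any undirected network (Proposition \ref{prop:fluid}). In the exact model the benefit is of second order near the threshold, but it can be an arbitrarily large factor for large, tightly knit households and small quotas (Proposition \ref{prop:gain}).

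{\it Related works:} The closest work is \cite{AAS}. The spectral threshold is a classical sufficient condition for fast extinction \cite{GMT}, and it is exact for the mean-field equations \cite{VOK}. It is generally not the survival threshold of the stochastic process \cite{Lig}. Ball \cite{Ball} studied SIS epidemics among households. Hindes et al. \cite{HBS} analyzed periodic closure in deterministic SEIR-type models, which have a latent period, and Baca\"er \cite{Bac} expanded the reproduction number under periodic forcing. Moraes and Ferreira \cite{MF} report that random intermittent isolation suppresses spreading more than the loss of contacts explains. These works do not optimize over the feedback policies of a stochastic network.

Gaitsgory \cite{Gai} developed the averaging approach to singularly perturbed control, in which rapid oscillations can outperform the classical reduction \cite{Kok}; see also \cite{GR}. Testing a steady state by the sign of a Fourier transform is standard in periodic control \cite{BFG} and in the theory of cluster crystals \cite{LLWL}, and our energy identity is a dissipation inequality in the sense of Willems \cite{Wil}. Our contribution is to decide this test for the exact SIS process. The skew symmetry that we use is the lattice counterpart of the imaginary cubic coupling of Reggeon field theory \cite{GT}. For undirected percolation, positive definiteness of the connectivity function appears in \cite{AN}. We know of no earlier criterion for the directed paths of the SIS process.

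{\it Organization:} Section \ref{sec:model} sets up the model and Section \ref{sec:results} states the results. Sections \ref{sec:pass}, \ref{sec:iff} and \ref{sec:square} treat passivity, the optimality of steady restrictions and square waves. Section \ref{sec:concl} lists what remains open. Appendix \ref{app:props} proves the two propositions, and Appendix \ref{app:growth} contains the stochastic estimates.

\section{Model}\label{sec:model}

There are $n$ mobile nodes, of which $X(t)$ are infected, and a finite set $V$ of residents. The variable $Y_i(t)\in\{0,1\}$ indicates whether resident $i$ is infected. The matrix $A=(a_{ij})_{i,j\in V}$ is symmetric and nonnegative with zero diagonal, and $D=\mathrm{diag}(\mu_i)$ with $\mu_i>0$. Mobile nodes are cured at rate $\mu_0>0$.

The control $u(t)$ takes values in $[0,1]^p$. Two mobile nodes meet at rate $\gamma\cdot u/n$, and the contacts of resident $i$ with mobile nodes are governed by $\nu_i\cdot u$, where $\gamma,\nu_i\in\R_+^p$. We call $(\nu_i)$ the \emph{coupling}. The transition rates are
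\begin{equation}\label{eq:rates}
\begin{aligned}
X\to X+1&:\quad b:=\Big(1-\frac Xn\Big)\Big((\gamma\cdot u)X+\sum_i(\nu_i\cdot u)Y_i\Big),
& X\to X-1&:\quad \mu_0X,\\
Y_i:0\to1&:\quad \eps^{-1}\Big(\sum_ja_{ij}Y_j+(\nu_i\cdot u)\frac Xn\Big),
& Y_i:1\to0&:\quad \eps^{-1}\mu_i .
\end{aligned}
\end{equation}
Up to normalization, the model of \cite{AAS} is the case where $p=1$ and the residents form a fixed number of complete graphs with weights of order $1/n$.

A \emph{policy} is a control that is predictable with respect to the history of the system, possibly with independent randomization. Given a quota $\rho\in[0,1]^p$, it is \emph{admissible} if, almost surely,
\[
\int_m^{m+1}u(t)\,dt\ge\rho\quad\text{componentwise, for }m=0,1,2,\dots
\]
The \emph{steady} policy is $u\equiv\rho$. The extinction time $T$ is the first time at which no node is infected.

We use the usual graphical construction \cite{Lig}. The \emph{clocks} of resident $i$ are independent Poisson processes: cure marks at rate $\mu_i/\eps$, and arrows from $i$ to each $j$ at rate $a_{ij}/\eps$. \emph{Imports} arrive at $i$ with intensity $\eps^{-1}(\nu_i\cdot u)X/n$, whatever the state of $i$. Imports and mobile transitions are obtained by thinning Poisson processes independent of the clocks. We write $(i,s)\to(j,t)$ if a path leads from $(i,s)$ to $(j,t)$, moving forward in time, following arrows and avoiding cure marks. A resident is infected when a path reaches it from an import or from an initially infected resident.

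Consider the residents alone, with $\eps=1$ and no imports. Let $\tau_{ij}(t)$ be the probability that $j$ is infected at time $t$ if only $i$ is infected at time $0$. Define the nonnegative $p\times p$ matrix
\[
g(t)=\frac1n\sum_{i,j}\tau_{ij}(t)\,\nu_j\nu_i^\top .
\]
A \emph{schedule} is a measurable periodic function $v:\R\to[0,1]^p$ of the fast time $t/\eps$. We write $\av{\cdot}$ for the average over a period. Borrowing a term from \cite{AAS}, we define the \emph{network effect} of $v$ as
\[
R(v)=\Big\langle\int_0^\infty v(\cdot)^\top g(s)\,v(\cdot-s)\,ds\Big\rangle .
\]
It is the rate at which one infected mobile node infects others through the residents, when infection is rare. Its optimal and steady values, and the corresponding decay rates, are
\begin{align*}
R^\star&=\inf\{R(v):\av v=\rho\}, & r^\star&=\mu_0-\gamma\cdot\rho-R^\star,\\
\bar R&=\int_0^\infty\rho^\top g(s)\rho\,ds, & \bar r&=\mu_0-\gamma\cdot\rho-\bar R .
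\end{align*}

\section{Statements of the Main Results}\label{sec:results}

We make two assumptions, for a constant $\Lambda\ge1$.
\begin{itemize}
\item[({\bf H1})] $|V|\le\Lambda n$, and $p$, $\mu_0$, $\|\gamma\|_1$, $\mu_i$, $\|\nu_i\|_1$ and $\sum_ja_{ij}$ are at most $\Lambda$ for all $i$.
\item[({\bf H2})] $\sum_{i,j}\tau_{ij}(t)\le\Lambda n\,e^{-t/\Lambda}$ for all $t\ge0$.
\end{itemize}
The entries of $g(t)$ then sum to at most $\Lambda^3e^{-t/\Lambda}$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\Lambda$.

The assumptions hold for the subcritical communities of \cite{AAS}, since $\tau(t)\le e^{t(A-D)}$ entrywise. They hold for $n$ disjoint copies of any fixed finite network, however large its infection rates. They also hold for boxes in $\mathbb Z^d$ below the critical value of the contact process, where the expected size of an outbreak decays exponentially in time \cite{AJ}. In particular, they do not imply $A\preceq D$.

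\begin{theorem}\label{thm:ext}
Assume ({\bf H1}) and ({\bf H2}), and let $\eta\in(0,1)$. There are $\eps_0,n_0,c>0$, depending only on $\Lambda$ and $\eta$, such that the following holds whenever $\eps\le\eps_0$, $n\ge n_0$ and $X(0)\ge\eta n$.
\begin{itemize}
\item[(a)] If $r^\star\ge\eta$, then every admissible policy has $T\ge(1-\eta)(\log n)/r^\star$, and some periodic open-loop admissible policy has $T\le(1+\eta)(\log n)/r^\star$, each with probability at least $1-n^{-c}$.
\item[(b)] If $r^\star\le-\eta$, then every admissible policy has $T\ge e^{cn}$ with probability at least $1-e^{-cn}$.
\end{itemize}
For the steady policy, all three bounds hold with $\bar r$ in place of $r^\star$ throughout.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:growth}.\end{IEEEproof}

The next result concerns the residents alone, with $\eps=1$, and needs neither assumption. Suppose that imports arrive at $i$ at a bounded deterministic rate $\xi_i(t)\ge0$, and put $y^\xi_i(t)=P\{Y_i(t)=1\}$.

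\begin{theorem}\label{thm:pass}
For every finite undirected network, the following are equivalent.
\begin{itemize}
\item[(i)] $A\preceq D$.
\item[(ii)] For all $\ell>0$ and all bounded measurable $h:[0,\ell]\to\R^V$,
\begin{equation}\label{eq:pd}
\iint_{0<s<t<\ell}\sum_{i,j}h_i(s)\,\tau_{ij}(t-s)\,h_j(t)\,ds\,dt\ge0 .
\end{equation}
\item[(iii)] The exact process is incrementally passive: for every common initial state, all import rates $\xi,\xi'$ and all $\ell>0$,
\begin{equation}\label{eq:inc}
\int_0^\ell(\xi-\xi')\cdot(y^\xi-y^{\xi'})\,dt\ge0 .
\end{equation}
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Section \ref{sec:pass}.\end{IEEEproof}

\begin{theorem}\label{thm:iff}
Assume ({\bf H1}) and ({\bf H2}). Then $R^\star=\bar R$ for all couplings and quotas if and only if $A\preceq D$. More precisely, suppose that some $z\in[-1,1]^p$ satisfies
\[
\delta_z:=\frac1n\sum_{i,j}(A-D)_{ij}(\nu_i\cdot z)(\nu_j\cdot z)>0 .
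\]
Then every schedule $v$ of mean $\rho$ satisfies
\begin{equation}\label{eq:gap}
R(v)\ge R^\star+c\,\delta_z^3\,\Big\langle\min_{1\le a\le p}\min(v_a,1-v_a)\Big\rangle^3 .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Section \ref{sec:iff}.\end{IEEEproof}

For $p=1$, inequality \eqref{eq:gap} says that every nearly optimal schedule is close to fully open or fully closed most of the time. Theorems \ref{thm:ext} and \ref{thm:iff} combine to give the following dichotomy.

\begin{corollary}\label{cor}
Let $n\to\infty$ and $\eps\to0$ in any manner, with $X(0)/n$ bounded away from zero.
\begin{itemize}
\item[(a)] Suppose that ({\bf H1}) and ({\bf H2}) hold with a fixed $\Lambda$, that $A\preceq D$, and that $|\bar r|$ is bounded away from zero. If $\bar r>0$, the steady policy minimizes $T$ to leading order, in probability, among all admissible policies. If $\bar r<0$, every admissible policy leaves $T$ exponentially large in $n$, with probability tending to one.
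\item[(b)] Suppose that the residents form $n$ copies of a fixed network on which $A\preceq D$ fails. Let $p=1$, and let the coupling in each copy be a fixed nonnegative leading eigenvector of $A-D$. For every $\rho\in(0,1)$ and $\gamma\ge0$ there is a nonempty open interval of values of $\mu_0$ for which, with probability tending to one, $T$ is exponentially large under the steady policy and is $O(\log n)$ under a periodic admissible policy.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
In (a) we have $r^\star=\bar r$, and Theorem \ref{thm:ext} applies for every small $\eta$. In (b), $g$ does not depend on $n$, and \eqref{eq:gap} with $v\equiv\rho$ and $z=1$ gives $R^\star<\bar R$. For $\gamma\rho+R^\star<\mu_0<\gamma\rho+\bar R$ we get $\bar r<0<r^\star$, and Theorem \ref{thm:ext} applies again.
\end{IEEEproof}

The useful switching takes place on the fast timescale. Indeed, for $p=1$, an on-off control with boundedly many jumps per unit time has $u(t)u(t-\eps s)=u(t)$ outside a fraction $O(\eps s)$ of the time. Its network effect at mean $\rho>0$ therefore tends to $\bar R/\rho$, which is no better than steady.

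We now specialize to \emph{regular communities}. The residents form $n$ copies of a connected $d$-regular graph on $N\ge2$ vertices, with $\mu_i=1$ and infection rate $\lambda$ on each edge. We take $p=1$ and $\nu_i=\nu>0$. For $\rho\in(0,1)$, Theorem \ref{thm:iff} says that $R^\star=\bar R$ if and only if $\lambda d\le1$. The \emph{square wave} of period $P$ equals $1$ on $[0,\rho P)$ and $0$ on $[\rho P,P)$.

\begin{theorem}\label{thm:square}
Consider regular communities, and fix the graph, $\nu$ and $\rho\in(0,1)$. Let $\Delta$ be the average number of triangles containing an edge, and put
\[
\delta=\lambda d-1,\qquad q=\rho(1-\rho),\qquad \kappa=\frac{4(d+1-\Delta)}{d^2}.
\]
As $\delta\downarrow0$,
\[
\bar R-R^\star=(1+o(1))\,N\nu^2\,\frac{5q^2\delta^2}{4\kappa(1+2q)} .
\]
The square wave of period $P=\sqrt{30\delta/(\kappa(1+2q))}$ attains this gain up to a factor $1+o(1)$.
\end{theorem}
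\begin{IEEEproof}See Section \ref{sec:square}.\end{IEEEproof}

\section{Passivity of the Resident Network}\label{sec:pass}

\subsection{Preliminaries}

Consider the residents without imports. For nonempty $B\subseteq V$ let $m_B=\E\prod_{i\in B}Y_i$. We write $B+j$ for $B\cup\{j\}$, $B-i$ for $B\setminus\{i\}$, and $m_j$ for $m_{\{j\}}$. Applying the generator to the product gives the closed linear system $\dot m=Mm$, where
\begin{equation}\label{eq:M}
(Mm)_B=-\sum_{i\in B}\mu_i\,m_B+\sum_{i\in B}\sum_{j\ne i}a_{ij}\,(m_{B-i+j}-m_{B+j}).
\end{equation}
Thus $\tau_{ij}(t)=(e^{tM})_{\{j\},\{i\}}$. In particular $\tau(0)=I$ and $\dot\tau(0)=A-D$.

Put $a(j,B)=\sum_{i\in B}a_{ij}$. Separating the terms with $j\in B$ from those with $j\notin B$ gives $M=S+K$, where
\begin{align*}
(Sm)_B&=-\Big(\sum_{i\in B}\mu_i+\sum_{i,j\in B}a_{ij}\Big)m_B+\sum_{i\in B,\,j\notin B}a_{ij}\,m_{B-i+j},\\
(Km)_B&=\sum_{i\in B}a(i,B-i)\,m_{B-i}-\sum_{j\notin B}a(j,B)\,m_{B+j}.
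\end{align*}
(The empty set occurs only with coefficient zero.) The only entries of $K$ that can be nonzero are $K_{B+j,B}=a(j,B)=-K_{B,B+j}$. Hence $K$ is skew-symmetric.

The matrix $S$ is symmetric. For any real vector $m$ and any $F\subseteq V$, including $F=\emptyset$, define $m^F\in\R^V$ by $m^F_i=m_{F+i}$ for $i\notin F$ and $m^F_i=0$ for $i\in F$. Grouping terms according to $F=B-i$ yields
\begin{equation}\label{eq:energy}
m^\top Mm=m^\top Sm=\sum_{F\subseteq V}(m^F)^\top(A-D)\,m^F-\sum_B\Big(\sum_{i,j\in B}a_{ij}\Big)m_B^2 .
\end{equation}
So $A\preceq D$ implies $m^\top Mm\le0$ for every $m$.

We also need an elementary estimate. Let $\phi$ be $C^2$, and let $h$ be a bounded scalar function with zero integral on an interval $I$. Let $H$ be the primitive of $h$ that vanishes at both ends of $I$. Two integrations by parts give
\begin{align}
\iint_{s<t}h(s)\phi(t-s)h(t)\,ds\,dt&=-\dot\phi(0)\int_IH^2-\iint_{s<t}H(s)\ddot\phi(t-s)H(t)\,ds\,dt\nonumber\\
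&\le-\Big(\dot\phi(0)-|I|\sup_{[0,|I|]}|\ddot\phi|\Big)\int_IH^2 .\label{eq:parts}
\end{align}

\subsection{Proof of Theorem \ref{thm:pass}}

\emph{(i) implies (ii) and (iii).} Fix an initial state and import rates $\xi$, and define
\[
\chi_{ij}(s,t)=P\{(i,s)\to(j,t),\ Y_j(t)=0\}.
\]
We claim that, for all bounded $h$,
\begin{equation}\label{eq:chi}
\iint_{0<s<t<\ell}\sum_{i,j}h_i(s)\,\chi_{ij}(s,t)\,h_j(t)\,ds\,dt\ge0 .
\end{equation}

Take two independent families of clocks, and build $Y$ from the first family and the imports. Now splice the families: use the first for resident $i$ when $Y_i(t-)=1$, and the second when $Y_i(t-)=0$. The spliced clocks have the original constant intensities and no common jumps. They are therefore again independent Poisson processes, independent of the imports. They generate the same $Y$, because the clocks of a susceptible resident have no effect on it.

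Let $U(t)=\{i:Y_i(t)=0\}$. The event defining $\chi_{ij}(s,t)$ occurs exactly when some path from $(i,s)$ to $(j,t)$ stays in $U(\cdot)$. Such a path uses only the second family, which is independent of $Y$. Conditionally on the whole trajectory of $Y$, these paths thus describe an SIS process on the changing network induced on $U(t)$. Vertices enter this network uninfected, and lose their infection when they leave it.

Let $m^{i,s}(t)$ be the conditional moment vector of this process started from $(i,s)$, taken to be zero if $i\notin U(s)$. Put
\[
m(t)=\sum_i\int_0^th_i(s)\,m^{i,s}(t)\,ds .
\]
This vector is supported on subsets of $U(t)$. Between the finitely many changes of $U$, it solves $\dot m=M_Um+h_U$. Here $M_U$ is the matrix \eqref{eq:M} of the induced network, and $h_U$ equals $h_i$ at each singleton $\{i\}\subseteq U$ and zero elsewhere. Induced networks inherit (i), so \eqref{eq:energy} gives
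\[
\frac{d}{dt}\,\frac12\|m\|_2^2\le\sum_jh_jm_j .
\]
When a vertex enters $U$, the vector $m$ is unchanged. When a vertex leaves, some coordinates are set to zero, and the norm does not increase. Since $m(0)=0$, we obtain $\int_0^\ell\sum_jh_jm_j\,dt\ge0$. Taking expectations proves \eqref{eq:chi}.

With no imports and no initial infection, \eqref{eq:chi} is (ii). For (iii), condition on the clocks to get
\begin{equation}\label{eq:laplace}
1-y^\xi_j(t)=\E\Big[\mathbf 1_{G}\exp\Big(-\sum_i\int_0^t\xi_i(s)\mathbf 1\{(i,s)\to(j,t)\}\,ds\Big)\Big],
\end{equation}
where $G$ is the event that no path reaches $(j,t)$ from an initially infected resident. The derivative of $y_j^\xi(t)$ in a direction $h$ is therefore $\sum_i\int_0^th_i(s)\chi_{ij}(s,t)\,ds$. Take $h=\xi-\xi'$ and integrate \eqref{eq:chi} along the segment from $\xi'$ to $\xi$. The result is \eqref{eq:inc}.

\emph{(iii) implies (ii).} Start with no infection, and take $\xi=\theta h^+$ and $\xi'=\theta h^-$. By \eqref{eq:laplace}, the left side of \eqref{eq:inc} divided by $\theta^2$ tends to the left side of \eqref{eq:pd} as $\theta\downarrow0$.

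\emph{(ii) implies (i).} Suppose that $z^\top(A-D)z>0$. Then $\phi=z^\top\tau z$ has $\dot\phi(0)>0$. By \eqref{eq:parts}, inequality \eqref{eq:pd} fails for $h(t)z$ whenever $h$ is a nonzero scalar function with zero integral supported on a short enough interval.
\hfill$\IEEEQEDclosed$

\section{A Necessary and Sufficient Condition for Steady Restrictions to Be Optimal}\label{sec:iff}

We now prove Theorem \ref{thm:iff}. For bounded $v:[0,\ell]\to\R^p$, put
\[
Q_\ell(v)=\iint_{0<s<t<\ell}v(t)^\top g(t-s)\,v(s)\,ds\,dt .
\]
For a schedule of mean $\rho$, the cross terms between $\rho$ and $v-\rho$ average to zero. Hence
\begin{equation}\label{eq:split}
R(v)=\bar R+\lim_{\ell\to\infty}\ell^{-1}Q_\ell(v-\rho).
\end{equation}
If $A\preceq D$, then \eqref{eq:pd} with $h_i=\nu_i\cdot(v-\rho)$ shows that the limit is nonnegative. Thus $R^\star=\bar R$.

We turn to \eqref{eq:gap}. Let $\phi=z^\top gz$, so that $\dot\phi(0)=\delta_z$. We first bound $\ddot\phi$. Moments are nonnegative and decrease as $B$ grows, so \eqref{eq:M} gives
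\[
\sum_j|\dot m_j|\le2\Lambda\sum_jm_j,\qquad|\dot m_{\{j,l\}}|\le2\Lambda(m_j+m_l).
\]
Differentiating \eqref{eq:M} at singletons then gives $\sum_j|\ddot m_j|\le8\Lambda^2\sum_jm_j$. By ({\bf H1}) and ({\bf H2}), $|\ddot\phi|\le8\Lambda^5$. Set $\ell_0=\delta_z/(16\Lambda^5)$.

Let $w=\min_a\min(v_a,1-v_a)$, and let $P$ be a large multiple of the period of $v$. Divide $[0,P)$ into equal intervals $I$ of length $\ell\in[\ell_0/2,\ell_0]$. On each $I$, let $h_I$ equal $w$ on an initial part and $-w$ on the rest, with the dividing point chosen so that $\int_Ih_I=0$. Its primitive $H_I$ rises to $\frac12\int_Iw$ and returns to zero, with slope at most $\frac12$ in absolute value. Hence $\int_IH_I^2\ge\frac16(\int_Iw)^3$.

Take independent uniform signs $s_I$, and extend $\tilde v=v+z\sum_Is_Ih_I$ with period $P$. This is a schedule of mean $\rho$. In $\E R(\tilde v)$, the terms that are linear in the signs vanish, as do those that involve two different signs. The interactions of each $h_I$ with its own periodic translates contribute $o(1)$ as $P\to\infty$, since $g$ decays exponentially. By \eqref{eq:parts} and Jensen's inequality,
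\[
R^\star\le\E R(\tilde v)\le R(v)-\frac{\delta_z}{12P}\sum_I\Big(\int_Iw\Big)^3+o(1)\le R(v)-\frac{\delta_z\ell_0^2}{48}\av w^3+o(1).
\]
This proves \eqref{eq:gap}.

Finally, suppose that $A\preceq D$ fails. By the Perron--Frobenius theorem, the largest eigenvalue of $A-D$, which is positive, has a nonnegative eigenvector with maximum entry $1$. Use it as the coupling, with $p=1$ and $z=1$. Then $\delta_z>0$, and \eqref{eq:gap} gives $R^\star<\bar R$ for every $\rho\in(0,1)$.
\hfill$\IEEEQEDclosed$

\section{Optimal Schedules Just Above the Threshold}\label{sec:square}

\subsection{An Artificial Case: A Local Cost}

We first solve a problem for the second primitive of $v-\rho$. If $v$ is the square wave of period $P$, and $W$ is the periodic solution of $\ddot W=v-\rho$ with mean zero, direct integration gives
\begin{equation}\label{eq:wave}
\av{\dot W^2}=\frac{q^2P^2}{12},\qquad\av{W^2}=\frac{q^2(1+2q)P^4}{720}.
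\end{equation}
For any $\kappa,\delta>0$, the minimum of $\av{\kappa W^2-\delta\dot W^2}$ over $P$ is therefore $-e_\kappa$, where
\[
e_\kappa=\frac{5q^2\delta^2}{4\kappa(1+2q)} .
\]
It is attained at $P^2=30\delta/(\kappa(1+2q))$. The next lemma shows that no other shape does better. It is a comparison argument in the tradition of Kolmogorov and H\"ormander \cite{Hor}.

\begin{lemma}\label{lem:local}
Let $W$ have a Lipschitz derivative on a compact interval $I$, with $-\rho\le\ddot W\le1-\rho$ almost everywhere. Suppose that $\dot W$ vanishes at the two ends of $I$ and nowhere else. Then $\int_I(\kappa W^2-\delta\dot W^2+e_\kappa)\,dt\ge0$.
\end{lemma}
\begin{IEEEproof}
After reversing time if necessary, $W$ increases from $w_0$ to $w_1$. Its speed $s(w)$ at level $w$ satisfies
\[
s(w)^2\le\min\{2(1-\rho)(w-w_0),\,2\rho(w_1-w)\}.
\]
The integral equals $\int_{w_0}^{w_1}[(\kappa w^2+e_\kappa)/s(w)-\delta s(w)]\,dw$, which decreases as $s$ increases. So we may assume that the bound on $s$ is an equality. Then $\ddot W$ equals first $1-\rho$ and then $-\rho$. The even periodic extension of $W$ solves $\ddot W=v-\rho$ for a translate $v$ of a square wave, and its averages over $I$ and over a period agree. Subtracting its mean can only lower $\av{W^2}$. The claim now follows from the definition of $e_\kappa$.
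\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:square}}

Let $M=S+K$ be the moment matrix of one community. Let $f$ equal $N^{-1/2}$ on singletons and zero elsewhere. Then $g(t)=N\nu^2f^\top e^{tM}f$. A finite community dies out from every state, so all eigenvalues of $M$ have negative real part. The function
\[
\Phi_\delta(\omega)=\mathrm{Re}\,f^\top(\mathrm i\omega-M)^{-1}f
\]
is therefore jointly continuous. If $v$ has period $P$, mean $\rho$ and Fourier coefficients $\hat v_k$, Parseval's identity gives
\begin{equation}\label{eq:fourier}
R(v)-\bar R=N\nu^2\sum_{k\ne0}|\hat v_k|^2\,\Phi_\delta(2\pi k/P).
\end{equation}

\emph{a) High frequencies.} We have $f^\top Mf=\delta$. Expanding the resolvent gives, uniformly in $\delta\in[0,1]$,
\begin{equation}\label{eq:high}
\Phi_\delta(\omega)=-\frac{\delta}{\omega^2}+\frac{\kappa_\delta}{\omega^4}+O(\omega^{-6}),\qquad\kappa_\delta=f^\top M^3f .
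\end{equation}
At $\delta=0$ we have $\lambda=1/d$ and $Sf=0$, so $\kappa_0=-(Kf)^\top S(Kf)$. The vector $Kf$ equals $2\lambda/\sqrt N$ on the edges and zero elsewhere. The diagonal entry of $S$ at an edge is $-2-2\lambda$. The entry between two distinct edges is $\lambda$ if they lie in a common triangle, and zero otherwise. Hence
\[
\kappa_0=\frac{4\lambda^2}{N}\cdot\frac{Nd}{2}\,(2+2\lambda-2\lambda\Delta)=\kappa .
\]
This is positive because $\Delta\le d-1$. For the square wave in the theorem, \eqref{eq:wave}--\eqref{eq:high} give $R(v)-\bar R=-N\nu^2(e_\kappa+o(\delta^2))$. It remains to prove a matching lower bound for all schedules.

\emph{b) Bounded frequencies.} We claim that $\Phi_0(\omega)>0$ for every real $\omega$. Take $\delta=0$ and $m=(\mathrm i\omega-M)^{-1}f$. Then $\Phi_0(\omega)=-m^*Sm\ge0$. Suppose that it is zero. Applying \eqref{eq:energy} to the real and imaginary parts shows that each $m^F$ lies in the kernel of $A-D$. By connectedness, each $m^F$ is constant. For $F\neq\emptyset$ it has a zero entry, so it vanishes. Thus $m=\zeta f$ for a scalar $\zeta$, and $f=\zeta(\mathrm i\omega f-Kf)$. This is impossible, since $Kf$ is nonzero and orthogonal to $f$.

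\emph{c) Comparison with a local cost.} Fix $\theta\in(0,1)$ and put $\kappa'=(1-\theta)\kappa$. Choose $\Omega$ so that the error term in \eqref{eq:high} is at most $\theta\kappa/(2\omega^4)$ in absolute value for $|\omega|\ge\Omega$. By b), we can then choose $\alpha>0$ so that $\Phi_\delta\ge\kappa/\alpha^4$ on $[-\Omega,\Omega]$ for all small $\delta$. Since $\omega^{-2}-\omega^2/(\omega^2+\alpha^2)^2\le2\alpha^2/\omega^4$, it follows that, for all small $\delta$,
\[
\Phi_\delta(\omega)\ge\frac{\kappa'-\delta\omega^2}{(\omega^2+\alpha^2)^2}\qquad(\omega\in\R).
\]
Given a schedule $v$ of mean $\rho$, let $W(t)=\int_0^\infty se^{-\alpha s}(v(t-s)-\rho)\,ds$. Then
\[
\ddot W+2\alpha\dot W+\alpha^2W=v-\rho,\qquad|W|\le\alpha^{-2},\quad|\dot W|\le2/\alpha,\quad|\ddot W|\le6 ,
\]
and \eqref{eq:fourier} gives $R(v)-\bar R\ge N\nu^2\av{\kappa'W^2-\delta\dot W^2}$.

\emph{d) Reduction to Lemma \ref{lem:local}.} We show that $\kappa'W^2-\delta\dot W^2+(1+\theta)^2e_{\kappa'}$ has nonnegative average once $\delta$ is small, independently of $v$. It is nonnegative where $\dot W=0$. So it suffices to integrate it over each maximal interval $I$ on which $\dot W\ne0$. Choose $\beta>0$ with $2\alpha\sqrt{24\beta}+\alpha^2\beta\le\theta\min(\rho,1-\rho)$. There are three cases.
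\begin{itemize}
\item If $|W|\le\beta$ on $I$, then $\dot W^2\le24\beta$ there. Hence $-\rho\le\ddot W/(1+\theta)\le1-\rho$, and Lemma \ref{lem:local} applies to $W/(1+\theta)$ with the constant $\kappa'$.
\item If $|W|\ge\beta/2$ on $I$, the integrand is at least $\kappa'\beta^2/4-4\delta/\alpha^2$, which is positive for small $\delta$.
\item Otherwise $|W|$ crosses $[\beta/2,\beta]$, which takes time at least $\alpha\beta/4$. Hence $\int_IW^2\ge\alpha\beta^3/16$. Since $W$ is monotone on $I$, we also have $\int_I\dot W^2\le4/\alpha^3$. The integral is again positive for small $\delta$.
\end{itemize}
Thus $\bar R-R^\star\le N\nu^2(1+\theta)^2e_{\kappa'}$ for all small $\delta$. Letting $\theta\downarrow0$ completes the proof.
\hfill$\IEEEQEDclosed$

\section{Conclusion}\label{sec:concl}

For undirected resident networks satisfying ({\bf H1}) and ({\bf H2}), with large $n$ and small $\eps$, we obtained the following.
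\begin{itemize}
\item Away from criticality, one deterministic quantity decides whether any admissible policy can eradicate the infection quickly. It also gives the optimal time when this is possible.
\item Steady restrictions attain the optimal rate for every coupling exactly when the residents are at or below their mean-field threshold.
\item For regular communities slightly above that threshold, an explicit square wave is optimal to leading order.
\end{itemize}

Three questions remain open. We have not shown that a square wave is exactly optimal at a fixed distance above the threshold. We have treated one homogeneous mobile community; with several, the order in which they meet the residents becomes a further control. Finally, eradication is governed by low prevalence. To extend the optimality of steady restrictions to costs incurred at positive prevalence, one would want the conclusion of Proposition \ref{prop:fluid} for the exact process when $A\preceq D$. Incremental passivity gives the weaker bound $\av{\xi\cdot y^\xi}\ge\av\xi\cdot\av{y^\xi}$ in the periodic regime.

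\appendices

\section{The Benefit of Timing in Households and in the Fluid Limit}\label{app:props}

\begin{prop}\label{prop:gain}
Consider regular communities that are complete graphs on $N\ge2$ vertices. There are $\lambda>0$ and $\rho\in(0,1)$ such that $R^\star\le2N^{-1}\log(N+1)\,\bar R$.
\end{prop}
\begin{IEEEproof}
The number $Z_t$ of infected members of an isolated household jumps up from $k$ at rate $\lambda k(N-k)$ and down at rate $k$. We have $g=N\nu^2\phi$, where $\phi(t)=\E Z_t$ for $Z_0=1$. Let $-\vartheta$ be the leading eigenvalue of the generator restricted to $\{1,\dots,N\}$. Let $\psi$ be its positive eigenvector, with maximum $1$, and set $\psi(0)=0$.

Let $\lambda\to\infty$. From any positive state, the chain reaches $N$ with probability tending to one, and then visits every state on its way to zero. Since $\psi(Z_t)$ is a supermartingale, $\min_{k\ge1}\psi(k)\to1$. The identity $\E\psi(Z_t)=\psi(1)e^{-\vartheta t}$ now gives $P\{Z_t>0\}=(1+o(1))e^{-\vartheta t}$, uniformly in $t$. The mean occupation times $t_k$ satisfy $(k+1)t_{k+1}=\lambda k(N-k)t_k$, so $t_N/\sum_{k\ge1}t_k\to1$. Therefore
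\[
\phi(t)\le(1+o(1))Ne^{-\vartheta t},\qquad\int_0^\infty\phi=(1+o(1))\frac N\vartheta .
\]
Take the square wave of period $P=\vartheta^{-1}\log(N+1)$. For fixed $\lambda$,
\[
\lim_{\rho\downarrow0}\frac{R(v)}{\bar R}=\frac{P\big(\frac12+\sum_{k\ge1}\phi(kP)\big)}{\int_0^\infty\phi}.
\]
The right side is at most $(\frac32+o(1))N^{-1}\log(N+1)$. Choose $\lambda$ large and then $\rho$ small.
\end{IEEEproof}

Now consider the fast fluid equations of \cite{AAS}, allowing also direct contact between communities:
\[
\dot x_k=-\mu_kx_k+(m_k-x_k)\big((Gx)_k+\xi_k(t)\big).
\]
Here $m_k,\mu_k>0$, and $G$ is any symmetric nonnegative matrix. For a frozen mobile infection level, the infection returned to the mobile nodes is proportional to $\xi\cdot x$. The next result uses the logarithmic averaging familiar from periodic eigenvalue problems \cite{HSV}.

\begin{prop}\label{prop:fluid}
Let $\xi\ge0$ be bounded and periodic, and let $x$ be a solution with the same period and $0<x_k<m_k$. Let $x^\star$ be the largest equilibrium in $\prod_k[0,m_k]$ for the constant input $\bar\xi=\av\xi$. Then $\av{\xi\cdot x}\ge\bar\xi\cdot x^\star$.
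\end{prop}
\begin{IEEEproof}
Write $\bar x=\av x$. Averaging $\dot x_k/(m_k-x_k)$ and using Jensen's inequality gives
\[
\bar x_k\le\frac{m_k((G\bar x)_k+\bar\xi_k)}{\mu_k+(G\bar x)_k+\bar\xi_k}.
\]
The right side is an increasing map of $\bar x$ whose fixed points are the equilibria. Iterating it shows that $\bar x\le x^\star$. Averaging $\dot x_k/x_k$ then gives
\[
\Big\langle\frac{(Gx)_k+\xi_k}{x_k}\Big\rangle=\frac{\mu_k+(G\bar x)_k+\bar\xi_k}{m_k}\le\frac{\mu_k+(Gx^\star)_k+\bar\xi_k}{m_k}=\frac{(Gx^\star)_k+\bar\xi_k}{x_k^\star}.
\]
Multiply by $(x_k^\star)^2$ and sum. By symmetry of $G$ and the arithmetic-geometric mean inequality, $\sum_k(x_k^\star)^2(Gx)_k/x_k\ge x^\star\cdot Gx^\star$. Hence $\sum_k(x^\star_k)^2\av{\xi_k/x_k}\le\bar\xi\cdot x^\star$. The claim follows from $x_k\ge2x_k^\star-(x_k^\star)^2/x_k$.
\end{IEEEproof}

\section{A Growth Estimate That Is Uniform in the Timescale and the Policy}\label{app:growth}

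We assume ({\bf H1}) and ({\bf H2}) throughout. We first pass between schedules and finite windows.

\begin{lemma}\label{lem:window}
Let $\ell\ge1$.
\begin{itemize}
\item[(a)] If $v:[0,\ell]\to[0,1]^p$ has mean at least $\rho$, then $Q_\ell(v)\ge\ell R^\star-C$. Also $Q_\ell(\rho)\ge\ell\bar R-C$.
\item[(b)] Some schedule of period $\ell$ and mean $\rho$ has $R(v)\le R^\star+C\ell^{-1/3}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Since $g$ decays exponentially, the interaction of any time interval with its entire past is at most $C$. For (a), scale each coordinate of $v$ down to the required mean, which does not increase $Q_\ell$, and extend periodically.

For (b), take a schedule $w$ of mean $\rho$ with $R(w)\le R^\star+\ell^{-1/3}$. Concatenate $J=\lceil\ell^{2/3}\rceil$ pieces of $w$, each of length $\ell/J$, with independent uniform starting phases. Extend the result periodically and call it $v$. Then $\E R(v)\le R(w)+CJ/\ell$ and $\E\|\av v-\rho\|_1\le pJ^{-1/2}$. Correct each coordinate of the mean by taking a convex combination with the constant $0$ or $1$. This changes $R(v)$ by at most $C\|\av v-\rho\|_1$. Some realization therefore satisfies the claim.
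\end{IEEEproof}

For a control path on $[0,1]$, define
\[
\Gamma(u)=\int_0^1(\gamma\cdot u-\mu_0)\,dt+\eps\,Q_{1/\eps}\big(u(\eps\,\cdot)\big).
\]
We have $|\Gamma|\le C_0$ for some $C_0=C_0(\Lambda)>0$.

\begin{lemma}\label{lem:growth}
For each $\eta>0$ there are $\theta,\eps_0,c_\eta,C_\eta>0$, depending only on $\Lambda$ and $\eta$, with the following property. If $\eps\le\eps_0$, $0<k\le\theta n$ and $X(0)\ge k$, then under every policy
\[
P\{X(1)<k\,e^{\Gamma(u)-\eta}\}\le C_\eta e^{-c_\eta k}.
\]
\end{lemma}
\begin{IEEEproof}
We may assume that $k$ is large. We say that an event holds \emph{with high probability} (w.h.p.) if its complement obeys a bound of the stated form. The proof uses a small $\beta$, a large $\ell$, a large integer $J$, and small $\theta$ and $\eps_0$. They are chosen in this order at the end.

\emph{a) Localization.} Put $L=2e^{C_0+\Lambda}$. Let $\sigma$ be the first time that $X\notin(k/L,Lk)$, or $1$ if that is earlier. By a binomial tail bound, w.h.p. at least $ke^{-\Lambda}/2>k/L$ of the initially infected mobile nodes stay infected throughout $[0,1]$. By the same bound applied at $\sigma$, if $X(\sigma)\ge Lk$ then w.h.p. $X(1)\ge ke^{C_0}$. It therefore suffices to prove the estimate on the event $\{\sigma=1\}$.

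Before $\sigma$, mobile cures occur at rate at most $\Lambda Lk$. So w.h.p. there are at most $2\Lambda Lk$ of them, and the total variation of $X$ on $[0,\sigma]$ is at most $Ck$.

\emph{b) Disjoint outbreaks.} Process the imports up to time $\sigma$ in chronological order. At an import $(i,s)$, look ahead and follow the paths from $(i,s)$ until time $s+\eps\ell$. When these paths first reach a resident, including $i$ itself, read that resident's clocks on $(s,s+\eps\ell]$. Each resident whose clocks are read becomes \emph{reserved} until $s+\eps\ell$. Abandon the exploration, without reading more clocks, if it reaches a resident that is reserved at time $s$ by an earlier exploration, or if it reaches a $(J+1)$st resident. Call the outbreak \emph{good} if its exploration is not abandoned. Good outbreaks that start less than $\eps\ell$ apart occupy disjoint sets of residents. Whenever one of them infects a resident, that resident is infected in the true process.

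Enlarge the filtration by revealing each exploration at its import time. The control remains predictable. The import intensities are unchanged, since only residents' clocks are revealed early. Let $Z_s$ be the set of residents reserved just before time $s$. The clocks after time $s$ of residents outside $Z_s$ have not been read. The new exploration therefore has the law of a fresh outbreak, stopped by the above rule. Let $\tau'_{ij}(s,t)$ be the conditional probability that an import $(i,s)$ gives a good outbreak in which $j$ is infected at time $t\in[s,s+\eps\ell)$. Then $\tau'_{ij}(s,t)\le\tau_{ij}((t-s)/\eps)$.

To bound the difference, let $\mathcal C_i$ be the set reached from $i$ within fast time $\ell$, using fresh arrows and ignoring cures. Comparison with a Yule process gives $\E|\mathcal C_i|\le e^{\Lambda\ell}$ and $\E|\mathcal C_i|^2\le2e^{2\Lambda\ell}$. Time reversal and the symmetry of $A$ give $P\{j\in\mathcal C_i\}=P\{i\in\mathcal C_j\}$. Let $I(s)$ be the number of imports in $(s-\eps\ell,s)\cap[0,\sigma]$, so that $|Z_s|\le JI(s)$. Treating $Z_s$ as fixed, we get
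\begin{align}
\frac1n\sum_{i,j}\Big[\tau_{ij}\Big(\frac{t-s}{\eps}\Big)-\tau'_{ij}(s,t)\Big]
&\le\frac1n\sum_i\Big(\E\big[|\mathcal C_i|;|\mathcal C_i|>J\big]+JP\{\mathcal C_i\cap Z_s\ne\emptyset\}\Big)\nonumber\\
&\le\frac{2\Lambda e^{2\Lambda\ell}}{J}+\frac{J^2e^{\Lambda\ell}I(s)}{n}.\label{eq:loss}
\end{align}
The total import intensity before $\sigma$ is at most $\Lambda^2Lk/\eps$. Hence $\E e^{I(s)}\le\exp((e-1)\Lambda^2L\ell k)$. By Jensen's inequality the same bound holds for $\E\exp\int_0^1I(s)\,ds$. Thus, w.h.p.,
\begin{equation}\label{eq:I}
\int_0^1I(s)\,ds\le2\Lambda^2L\ell k .
\end{equation}

\emph{c) Infection returned to the mobile nodes.} Fix $t\in[0,1]$ and a coordinate $a\le p$. Let $W_a(t)$ be the sum of $\nu_{ja}$ over the residents $j$ infected at time $t$ by good outbreaks that started in $(t-\eps\ell,t]$. By disjointness, $W_a(t)\le\sum_j\nu_{ja}Y_j(t)$. Each import contributes an amount in $[0,\Lambda J]$, revealed at its import time. The compensator of this sum is
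\[
\hat W_a(t)=\frac1{\eps n}\int_{(t-\eps\ell)^+}^{t}\mathbf 1\{s\le\sigma\}\,X(s)\sum_{i,j}\nu_{ja}\,\tau'_{ij}(s,t)\,(\nu_i\cdot u(s))\,ds .
\]
Put $\alpha=\beta/(\Lambda J)$. Since $1-e^{-\alpha w}\ge(1-\beta)\alpha w$ on $[0,\Lambda J]$, the exponential supermartingale of this marked point process gives
\[
\E\exp\big(\alpha[(1-\beta)\hat W_a(t)-W_a(t)]\big)\le1 .
\]
Taking the positive part of the bracket raises the bound to at most $2$. Jensen's inequality in $t$ and Markov's inequality now show that, w.h.p.,
\begin{equation}\label{eq:W}
\int_0^1\big[(1-\beta)\hat W_a(t)-W_a(t)\big]^+dt\le\beta k\qquad(a=1,\dots,p).
\end{equation}
We have bounded time averages rather than suprema, and so no factor $1/\eps$ enters these probabilities.

Work on $\{\sigma=1\}$ and on the events above. By \eqref{eq:W},
\[
\int_0^1\frac{\sum_j(\nu_j\cdot u)Y_j}{X}\,dt\ge(1-\beta)\int_0^1\frac{u\cdot\hat W}{X}\,dt-pL\beta .
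\]
We make three replacements in the last integral. First, replace $\tau'$ by $\tau$, using \eqref{eq:loss}, \eqref{eq:I} and $X(s)/X(t)\le L^2$. Second, replace $X(s)/X(t)$ by $1$. This costs at most $C\eps$, because the variation bound gives $\int_{\eps w}^1|X(t)-X(t-\eps w)|\,dt\le Ck\eps w$. Third, remove the restriction $t-s<\eps\ell$, at a cost of at most $Ce^{-\ell/\Lambda}$. What remains is $\eps Q_{1/\eps}(u(\eps\,\cdot))$. Since also $1-X/n\ge1-L\theta$, the rate $b$ in \eqref{eq:rates} satisfies
\begin{equation}\label{eq:b}
\int_0^1\frac bX\,dt\ge\Gamma(u)+\mu_0-C\Big(\beta+e^{-\ell/\Lambda}+\frac{\ell e^{2\Lambda\ell}}{J}+\ell^2J^2e^{\Lambda\ell}\theta+\eps\Big).
\end{equation}

\emph{d) Growth of the mobile infection.} Put $\alpha'=\beta k/L$, so that $\alpha'/X\le\beta$ before $\sigma$. For small $\beta$ and large $k$,
\[
1-(1+1/X)^{-\alpha'}\ge(1-2\beta)\frac{\alpha'}X,\qquad(1-1/X)^{-\alpha'}-1\le(1+2\beta)\frac{\alpha'}X .
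\]
Applying the generator to $X^{-\alpha'}$ then shows that
\[
\Big(\frac{X(t)}{X(0)}\Big)^{-\alpha'}\exp\Big(\alpha'\int_0^t\Big[(1-2\beta)\frac bX-(1+2\beta)\mu_0\Big]ds\Big),
\]
stopped at $\sigma$, is a supermartingale. Outside an event of probability at most $e^{-\alpha'\beta}$, we thus have on $\{\sigma=1\}$
\[
\log\frac{X(1)}{X(0)}\ge(1-2\beta)\int_0^1\frac bX\,dt-(1+2\beta)\mu_0-\beta .
\]
Insert \eqref{eq:b}, and choose $\beta,\ell,J,\theta,\eps_0$ in turn so that the total error is at most $\eta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ext}]
\emph{Lower bounds.} Put $\eta'=\eta^2/4$. By Lemma \ref{lem:window}(a), for small $\eps$ every admissible control path has $\Gamma\ge-r^\star-\eta'$ on each window $[m,m+1]$. Apply Lemma \ref{lem:growth} on each window, with tolerance $\eta'$ and conditionally on the past. Let $k_0=\min(\theta,\eta)n$.

If $r^\star\le-\eta$, then $X(m)\ge k_0$ implies $X(m+1)\ge k_0$, except with probability at most $C_{\eta'}e^{-c_{\eta'}k_0}$. A union bound over $\lceil e^{cn}\rceil$ windows, with $c$ small, proves (b).

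If $r^\star\ge\eta$, put $k_m=k_0e^{-(r^\star+2\eta')m}$. There are $O(\log n)$ indices with $k_m\ge(\log n)^2$. By a union bound, $X(m)\ge k_m$ for all of them with probability at least $1-1/n$, when $n$ is large. The last such index is $(\log n-O(\log\log n))/(r^\star+2\eta')$. Since $r^\star+2\eta'\le(1+\eta/2)r^\star$, this gives the lower bound in (a).

\emph{Upper bound.} Let $u(t)=v(t/\eps)$, where $v$ is a schedule of period $1/\eps$ and mean $\rho$. This policy is admissible. Put $x(t)=\E X(t)$ and $r=\mu_0-\gamma\cdot\rho-R(v)$. The clocks after an import are independent of the history up to that import. A union bound over the origins of paths therefore gives
\begin{equation}\label{eq:first}
\E Y_j(t)\le\sum_i\tau_{ij}(t/\eps)+\frac1n\int_0^{t/\eps}x(t-\eps w)\sum_i\big(\nu_i\cdot u(t-\eps w)\big)\tau_{ij}(w)\,dw .
\end{equation}
Since $\dot x\ge-\mu_0x$, we have $x(t-\eps w)\le e^{\mu_0\eps w}x(t)$. For small $\eps$, \eqref{eq:rates} and \eqref{eq:first} then yield
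\begin{gather*}
\dot x\le(\psi(t)+C\eps)\,x+Cn\,e^{-t/(\Lambda\eps)},\\
\psi(t):=\gamma\cdot u(t)-\mu_0+\int_0^\infty u(t)^\top g(w)\,u(t-\eps w)\,dw .
\end{gather*}
The function $\psi$ is bounded by $C$, and has period $1$ and mean $-r$. Hence $x(t)\le Cne^{-(r-C\eps)t}$. By \eqref{eq:first}, a bound of the same form holds for $\sum_j\E Y_j(t)$. Consequently
\[
P\{T>t\}\le Cn\,e^{-(r-C\eps)t}.
\]
By Lemma \ref{lem:window}(b), we can arrange that $r\ge r^\star-C\eps^{1/3}$. At $t=(1+\eta)(\log n)/r^\star$, the right side is then at most $Cn^{-\eta/2}$ for small $\eps$. This completes (a).

For the steady policy, Lemma \ref{lem:window}(a) gives $\Gamma\ge-\bar r-\eta'$ in the lower bounds, and $r=\bar r$ in the upper bound. The same arguments apply.
\end{IEEEproof}

\end{document}
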